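# A SHORT PROOF OF SERDOBOLSKII'S THEOREM ON THE RESOLVENT OF SAMPLE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## Introduction

When the dimension of observations is comparable with the sample size, the resolvent of the sample covariance matrix is a biased estimator of the resolvent of the true one. Its limit behaviour has been studied since the work of V. A. Marchenko and L. A. Pastur [3]. V. I. Serdobolskii described the bias for fixed dimension and fixed sample size, assuming only independent identically distributed observations with zero mean and finite fourth moments. His theory of essentially multivariate analysis rests on this result, Theorem 3.4 of the survey [1].

We give a short self-contained proof of the whole theorem, with numerical constants. The usual argument first shows that the scalar factor produced by excluding one observation is close to a constant. This step can be dropped. That factor lies between 0 and 1, and it multiplies a resolvent whose own fluctuations are small.

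Section 1 states the theorem and reviews earlier methods. In Section 2, the case of a known mean is derived from one identity, which also gives Theorems 3.1 and 3.3 of [1]. In Section 3, subtraction of the sample mean is reduced to maximizing a quadratic polynomial in one variable. In Section 4, the maximizer is written as a weighted average. This gives a variance bound free of the dimension and completes the proof.

We fix the notation. Let $\mathbf x_1,\dots,\mathbf x_N$ be independent copies of a vector $\mathbf x\in\mathbb R^n$ with $\mathbf E\mathbf x=0$, covariance matrix $\Sigma\ne0$, and finite fourth moments. Put $y=n/N$ and

$$
\bar{\mathbf x}=N^{-1}\sum_{m=1}^N\mathbf x_m,\qquad
\mathbf S=N^{-1}\sum_{m=1}^N\mathbf x_m\mathbf x_m^T,\qquad
\mathbf C=\mathbf S-\bar{\mathbf x}\bar{\mathbf x}^T. \tag{0.1}
$$

For $t\geqslant0$, let

$$
\begin{aligned}
\mathbf H_o&=(\mathbf I+t\mathbf S)^{-1},& h_o&=n^{-1}\mathbf E\operatorname{tr}\mathbf H_o,& s_o&=1-y+yh_o,\\
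\mathbf H&=(\mathbf I+t\mathbf C)^{-1},& h&=n^{-1}\mathbf E\operatorname{tr}\mathbf H,& s&=1-y+yh.
\end{aligned}\tag{0.2}
$$

The letter $\mathbf e$ denotes an arbitrary non-random unit vector. Matrix norms are spectral, and $\|\xi\|_p=(\mathbf E|\xi|^p)^{1/p}$ for a random variable $\xi$. The estimates involve the parameters

$$
M=\sup_{\mathbf e}\mathbf E(\mathbf e^T\mathbf x)^4,\qquad
\gamma=M^{-1}\sup_{\mathbf A}\operatorname{var}(\mathbf x^T\mathbf A\mathbf x/n),\qquad
\tau=\sqrt M\,t,\qquad \varepsilon=\sqrt{\gamma+1/N}, \tag{0.3}
$$

where $\mathbf A$ ranges over non-random symmetric non-negative definite matrices of norm 1.

## 1. The resolvent equation and earlier methods of proof

The statement to be proved is the following.

**Theorem 1.1** [1, Theorem 3.4]. *Under the assumptions above, for $t\geqslant0$,*

$$
\mathbf E\mathbf H=(\mathbf I+ts\Sigma)^{-1}+\Omega,\qquad
\|\Omega\|^2\leqslant a\max(1,\tau^6)\max(1,y^3)\,\varepsilon^2,
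$$

*and $\operatorname{var}(\mathbf e^T\mathbf H\mathbf e)\leqslant a\tau^2/N$, where $a$ is an absolute constant.*

The survey quotes this theorem from its author's earlier work (see [2]) and prints a proof only for the trace of $\mathbf H_o$. The main auxiliary step there, Lemma 3.2, estimates the variance of $t\mathbf x_m^T\mathbf H_o\mathbf x_m/N$ over the whole sample.

Limit theorems under conditions on quadratic forms were obtained by Z. Bai and W. Zhou [4], and P. Yaskov [5] gave a short proof for $\Sigma=\mathbf I$. Quantitative matrix approximations are due to C. Chouard [6] under Lipschitz concentration, to C. Louart [7] under moment conditions on quadratic forms, and to T. Stark and N. Dörnemann [8] for linear images of independent components. Counterparts of the auxiliary step appear in [5, proof of (4)], [6, Proposition 4.5], and [8, (2.9)]. These results allow complex spectral parameters, but they concern $\mathbf S$ rather than $\mathbf C$. An asymptotic comparison of the two matrices was made by G. Pan [9].

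Our tools are standard. The exclusion of observations, the identity $\mathbf E\beta_m=s_o$, the variance bound for $\mathbf H_o$, and the rank-one passage from $\mathbf H_o$ to $\mathbf H$ all occur in [1]; they are proved again below. Statement 1° of our Lemma 3.1 is a form of the familiar deletion formula of ridge regression. The contribution of this paper is the use of the splitting (2.5) in place of the auxiliary step, together with the argument of Section 4.

We need the Efron–Stein inequality [10], [11]. Let $\mathbf E_m$ and $\operatorname{var}_m$ denote the mean and variance over $\mathbf x_m$ with the other observations fixed.

**Lemma 1.1.** *If $\xi,\xi_1,\dots,\xi_N$ are square integrable functions of the sample and $\xi_m$ does not depend on $\mathbf x_m$, then $\operatorname{var}\xi\leqslant\sum_m\|\xi-\xi_m\|_2^2$.*

**Proof.** The martingale differences $d_m=\mathbf E(\xi-\mathbf E_m\xi\mid\mathbf x_1,\dots,\mathbf x_m)$ are orthogonal and add up to $\xi-\mathbf E\xi$. Moreover, $\|d_m\|_2\leqslant\|\xi-\mathbf E_m\xi\|_2\leqslant\|\xi-\xi_m\|_2$. ∎

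## 2. Principal part of the resolvent for a known mean

**Exclusion of one observation.** All our estimates are trivial for $t=0$. For $t>0$, replacing $(\mathbf x,t)$ by $(\sqrt t\,\mathbf x,1)$ preserves the resolvents, $t\Sigma$, $\tau$, and $\gamma$. In all lemmas and proofs we therefore take $t=1$ and $M=\tau^2$. Then

$$
\|\Sigma\|\leqslant\tau,\qquad \big\||\mathbf x|^2\big\|_2\leqslant n\tau,\qquad \|\mathbf v^T\mathbf x_m\|_4\leqslant\sqrt\tau \tag{2.1}
$$

for every random vector $\mathbf v$ independent of $\mathbf x_m$ with $|\mathbf v|\leqslant1$. Define

$$
\mathbf G_m=(\mathbf I+\mathbf S-\mathbf x_m\mathbf x_m^T/N)^{-1},\qquad
\beta_m=(1+\mathbf x_m^T\mathbf G_m\mathbf x_m/N)^{-1},\qquad
u_m=\mathbf e^T\mathbf G_m\mathbf x_m .
$$

The matrix $\mathbf G_m$ is positive definite, has norm at most 1, and is independent of $\mathbf x_m$. Hence $0<\beta_m\leqslant1$ and $\|u_m\|_4\leqslant\sqrt\tau$. The Sherman–Morrison formula gives

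$$
\mathbf H_o=\mathbf G_m-\beta_m\mathbf G_m\mathbf x_m\mathbf x_m^T\mathbf G_m/N,\qquad
\mathbf H_o\mathbf x_m=\beta_m\mathbf G_m\mathbf x_m,\qquad
\mathbf x_m^T\mathbf H_o\mathbf x_m/N=1-\beta_m. \tag{2.2}
$$

The function $1/(1+r)$ is 1-Lipschitz for $r\geqslant0$, so $\operatorname{var}_m\beta_m\leqslant\tau^2y^2\gamma$ by the definition of $\gamma$. By the Schwarz inequality,

$$
|\mathbf E\beta_m\xi|\leqslant\tau y\sqrt\gamma\,\|\xi\|_2\qquad\text{whenever }\mathbf E_m\xi=0. \tag{2.3}
$$

**Theorem 2.1.** *For $t\geqslant0$, we have $\operatorname{var}(\mathbf e^T\mathbf H_o\mathbf e)\leqslant\tau^2/N$ and $\mathbf E\mathbf H_o=(\mathbf I+ts_o\Sigma)^{-1}+\Omega_o$, where*

$$
\|\Omega_o\|\leqslant\tau^2\Big(y\sqrt\gamma+\frac1N+\frac{\min(1,\tau y)}{\sqrt N}\Big). \tag{2.4}
$$

**Proof.** By (2.2), $0\leqslant\mathbf e^T(\mathbf G_m-\mathbf H_o)\mathbf e\leqslant u_m^2/N$. Lemma 1.1 gives the variance bound.

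By symmetry of the sample and (2.2),

$$
\mathbf I-\mathbf E\mathbf H_o=\mathbf E\mathbf H_o\mathbf S=\mathbf E\mathbf H_o\mathbf x_m\mathbf x_m^T=\mathbf E\beta_m\mathbf G_m\mathbf x_m\mathbf x_m^T .
$$

Taking traces gives $n(1-h_o)=N(1-\mathbf E\beta_m)$, that is, $s_o=\mathbf E\beta_m>0$. Subtracting $s_o\mathbf E\mathbf H_o\Sigma$ from the matrix equality, we obtain

$$
-\Omega_o(\mathbf I+s_o\Sigma)=
\mathbf E\beta_m\mathbf G_m(\mathbf x_m\mathbf x_m^T-\Sigma)
+\big[\mathbf E\beta_m(\mathbf G_m-\mathbf H_o)\big]\Sigma
+\big[\mathbf E(\beta_m-s_o)\mathbf H_o\big]\Sigma. \tag{2.5}
$$

For non-random unit vectors $\mathbf e,\mathbf e'$, the variable $\xi=\mathbf e^T\mathbf G_m(\mathbf x_m\mathbf x_m^T-\Sigma)\mathbf e'$ satisfies $\mathbf E_m\xi=0$ and $\|\xi\|_2\leqslant\|u_m\mathbf x_m^T\mathbf e'\|_2\leqslant\tau$. By (2.3), the first term has norm at most $\tau^2y\sqrt\gamma$.

The two matrices in brackets are symmetric, so it suffices to bound their quadratic forms. The first form lies between 0 and $\mathbf Eu_m^2/N\leqslant\tau/N$. The second is a covariance, and

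$$
|\operatorname{cov}(\beta_m,\mathbf e^T\mathbf H_o\mathbf e)|\leqslant\|1-\beta_m\|_2\,\frac{\tau}{\sqrt N}\leqslant\min(1,\tau y)\,\frac{\tau}{\sqrt N},
$$

because $0\leqslant1-\beta_m\leqslant\min(1,|\mathbf x_m|^2/N)$. Since $\|\Sigma\|\leqslant\tau$ and $\|(\mathbf I+s_o\Sigma)^{-1}\|\leqslant1$, (2.4) follows. ∎

**Remark.** Estimate (2.4) gives $\|\Omega_o\|^2\leqslant5\tau^4\max(1,y^2)\varepsilon^2$, so Theorem 2.1 contains Theorem 3.3 of [1]. It also gives $\|\Omega_o\|\leqslant\tau(\sqrt\delta+\tau/N)$ with $\delta=2\tau^2y^2(\gamma+\tau^2/N)$. This is the bound of [1, Theorem 3.1], now for the spectral norm instead of the normalized trace.

## 3. Effect of the sample mean on the expected resolvent

**Reduction to one variable.** Put $V=\mathbf e^T\mathbf H_o\bar{\mathbf x}$ and $W=1-\bar{\mathbf x}^T\mathbf H_o\bar{\mathbf x}$. By (0.1),

$$
W=\frac{\det(\mathbf I+\mathbf C)}{\det(\mathbf I+\mathbf S)}>0,\qquad
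\mathbf H=\mathbf H_o+\mathbf H_o\bar{\mathbf x}\bar{\mathbf x}^T\mathbf H_o/W .
$$

Consequently, the number $b=V/W$ satisfies

$$
b=\mathbf e^T\mathbf H\bar{\mathbf x},\qquad \mathbf e^T(\mathbf H-\mathbf H_o)\mathbf e=bV=b^2W\leqslant1. \tag{3.1}
$$

Consider the polynomial

$$
f(c)=(\mathbf e+c\bar{\mathbf x})^T\mathbf H_o(\mathbf e+c\bar{\mathbf x})-c^2=\mathbf e^T\mathbf H_o\mathbf e+2Vc-Wc^2 .
$$

For any values of the observations,

$$
\max_c f(c)=f(b)=\mathbf e^T\mathbf H\mathbf e\leqslant1. \tag{3.2}
$$

Let $f_m,V_m,W_m$ be obtained from $f,V,W$ by replacing $\mathbf x_m$ with the zero vector. This replacement turns $\mathbf H_o$ into $\mathbf G_m$ and $\bar{\mathbf x}$ into $\mathbf z_m=\bar{\mathbf x}-\mathbf x_m/N$. Put

$$
\mathbf w_m=\mathbf G_m\mathbf z_m,\qquad \alpha_m=1-\mathbf w_m^T\mathbf x_m .
$$

**Lemma 3.1.** *For every sample,*

1° $f_m(c)=f(c)-c^2/N+\beta_m(u_m-c\alpha_m)^2/N$;

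2° $V=N^{-1}\sum_m\beta_mu_m$ *and* $W=N^{-1}\sum_m\beta_m\alpha_m$;

3° $|\mathbf w_m|^2\leqslant W_m-1/N\leqslant W\leqslant1$.

**Proof.** Let $\mathbf v=\mathbf e+c\mathbf z_m$ and $g=\mathbf v^T\mathbf G_m\mathbf x_m$. Since $\mathbf e+c\bar{\mathbf x}=\mathbf v+c\mathbf x_m/N$, the three formulas (2.2) give

$$
f(c)=f_m(c)+\big[-\beta_mg^2+2c\beta_mg+c^2(1-\beta_m)\big]/N .
$$

As $g-c=u_m-c\alpha_m$, this is 1°.

The same formulas give $\mathbf e^T\mathbf H_o\mathbf x_m=\beta_mu_m$ and $1-\bar{\mathbf x}^T\mathbf H_o\mathbf x_m=\beta_m\alpha_m$. Averaging over $m$ proves 2°.

Expanding the squares and using $\mathbf w_m^T\mathbf G_m^{-1}\mathbf w_m=\mathbf z_m^T\mathbf w_m$, we find

$$
|\mathbf w_m|^2+N^{-1}\sum_{j\ne m}(1-\mathbf w_m^T\mathbf x_j)^2=1-1/N-\mathbf z_m^T\mathbf w_m=W_m-1/N .
$$

Comparing the coefficients of $c^2$ in 1° gives $W_m-1/N=W-\beta_m\alpha_m^2/N$. Finally, $W\leqslant1$ by definition. This proves 3°. ∎

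**Lemma 3.2.** $\ \|\mathbf E\mathbf H-\mathbf E\mathbf H_o\|\leqslant\tau\sqrt y\,\big(\tau y\sqrt\gamma+(1+\sqrt\tau)/\sqrt N\big)$.

**Proof.** By 2° and (2.3), $|\mathbf EV|=|\mathbf E\beta_mu_m|\leqslant\tau^{3/2}y\sqrt\gamma$.

Comparing the coefficients of $c$ in 1° gives $V-V_m=\beta_mu_m\alpha_m/N$. Here $\|\alpha_m\|_4\leqslant1+\sqrt\tau$ by 3° and (2.1). Thus $\operatorname{var}V\leqslant\tau(1+\sqrt\tau)^2/N$ by Lemma 1.1.

By (3.1), $\mathbf Eb^2\leqslant\mathbf E|\bar{\mathbf x}|^2=N^{-1}\operatorname{tr}\Sigma\leqslant\tau y$, and

$$
0\leqslant\mathbf e^T(\mathbf E\mathbf H-\mathbf E\mathbf H_o)\mathbf e=\mathbf EbV\leqslant\sqrt{\tau y}\,\big(|\mathbf EV|+\sqrt{\operatorname{var}V}\big).
$$

The lemma follows. ∎

## 4. Variance of the resolvent uniformly in the dimension

The inequality $|b|\leqslant|\bar{\mathbf x}|$ was enough for the mean, but it would bring $y$ into the variance bound. To obtain an absolute constant, we estimate $b$ differently.

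**The maximizer as a weighted average.** Let $\rho_m=\mathbf w_m^T\mathbf x_m/|\mathbf w_m|$, with $\rho_m=0$ if $\mathbf w_m=0$. By (2.1), (3.1), and statement 3° of Lemma 3.1,

$$
\alpha_m=1-|\mathbf w_m|\rho_m,\qquad \|\rho_m\|_4\leqslant\sqrt\tau,\qquad b^2|\mathbf w_m|^2\leqslant b^2W\leqslant1. \tag{4.1}
$$

**Lemma 4.1.** $\ \mathbf E\beta_mb^4\leqslant16\tau^2$ *and* $\mathbf Eb^4\leqslant16N\tau^2$.

**Proof.** By statement 2° of Lemma 3.1, the equation $bW=V$ can be written as

$$
b=\frac{\sum_m\beta_m\eta_m}{\sum_m\beta_m},\qquad \eta_m=u_m+b|\mathbf w_m|\rho_m .
$$

By (4.1), $|\eta_m|\leqslant|u_m|+|\rho_m|$, so $\mathbf E\eta_m^4\leqslant16\tau^2$. Jensen's inequality gives $b^4\sum_m\beta_m\leqslant\sum_m\beta_m\eta_m^4\leqslant\sum_m\eta_m^4$. Since $b$ is symmetric in the observations, the first bound follows on taking expectations. The second follows from $b^4\leqslant\max_m\eta_m^4\leqslant\sum_m\eta_m^4$. ∎

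**Lemma 4.2.** $\ \operatorname{var}(\mathbf e^T\mathbf H\mathbf e)\leqslant37^2\tau^2/N$.

**Proof.** Put

$$
Z=\max_c\big(f(c)-c^2/N\big),\qquad Z_m=\max_cf_m(c).
$$

By (3.2), $0\leqslant\mathbf e^T\mathbf H\mathbf e-Z\leqslant b^2/N$. Hence $\|\mathbf e^T\mathbf H\mathbf e-Z\|_2\leqslant4\tau/\sqrt N$ by Lemma 4.1. Since $Z_m$ does not depend on $\mathbf x_m$, Lemma 1.1 reduces the claim to the bound $\|Z_m-Z\|_2\leqslant33\tau/N$.

The maximum $Z$ is attained at $c_*=V/(W+1/N)$, and $|c_*|\leqslant|b|$. Let

$$
q_m=\beta_m(u_m-c_*\alpha_m)^2/N .
$$

Statement 1° of Lemma 3.1 gives $f_m(c_*)=Z+q_m$ and $f_m'(c_*)^2=4q_m\beta_m\alpha_m^2/N$. In particular $q_m\leqslant1$, because $Z\geqslant f(0)\geqslant0$ and $f_m\leqslant1$ by (3.2). The leading coefficient of $f_m$ is $-W_m$, so

$$
Z_m=f_m(c_*)+\frac{f_m'(c_*)^2}{4W_m}=Z+q_m\Big(1+\frac{\beta_m\alpha_m^2}{NW_m}\Big).
$$

By the Schwarz inequality and 3°,

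$$
\alpha_m^2\leqslant(1/N+|\mathbf w_m|^2)(N+\rho_m^2)\leqslant W_m(N+\rho_m^2).
$$

Therefore $0\leqslant Z_m-Z\leqslant2q_m+\rho_m^2/N$.

Finally, (4.1) gives $\sqrt{Nq_m}\leqslant|u_m|+|\rho_m|+\beta_m^{1/4}|b|$. By Lemma 4.1, the $L^4$ norm of the right-hand side is at most $4\sqrt\tau$. Thus $\|q_m\|_2\leqslant16\tau/N$ and $\|Z_m-Z\|_2\leqslant33\tau/N$. ∎

**Main result.** We can now prove Theorem 1.1, with $\tau^4$ in place of $\tau^6$.

**Theorem 4.1.** *Let the observations be independent and identically distributed, with zero mean, covariance matrix $\Sigma\ne0$, and finite fourth moments. Then, for all $n,N\geqslant1$, all $t\geqslant0$, and every non-random unit vector $\mathbf e$,*

1° $\mathbf E\mathbf H=(\mathbf I+ts\Sigma)^{-1}+\Omega$, *where* $\|\Omega\|^2\leqslant29\max(1,\tau^4)\max(1,y^3)\,\varepsilon^2$;

2° $\operatorname{var}(\mathbf e^T\mathbf H\mathbf e)\leqslant37^2\tau^2/N$.

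**Proof.** Statement 2° is Lemma 4.2.

The matrix $\mathbf H-\mathbf H_o$ is non-negative definite, with rank and norm at most 1. Hence $0\leqslant s-s_o\leqslant1/N$, and

$$
\big\|(\mathbf I+s\Sigma)^{-1}-(\mathbf I+s_o\Sigma)^{-1}\big\|\leqslant\tau/N .
$$

Adding the bounds of Theorem 2.1 and Lemma 3.2, we obtain

$$
\begin{aligned}
\|\Omega\|&\leqslant\tau^2(y+y^{3/2})\sqrt\gamma+\frac{\tau^2+(\tau+\tau^{3/2})\sqrt y}{\sqrt N}+\frac{\tau^2+\tau}{N}\\
&\leqslant\max(1,\tau^2)\max(1,y^{3/2})\big(2\sqrt\gamma+5/\sqrt N\big).
\end{aligned}
$$

The last factor is at most $\sqrt{29}\,\varepsilon$ by the Schwarz inequality. ∎

## Discussion

The proof uses the Sherman–Morrison formula, the Efron–Stein inequality, and elementary moment inequalities. It needs no truncation, no concentration estimate for a trace, and no quantitative lower bound on $s_o$ or $W$.

The saving in Section 2 comes from separating two sources of randomness in $\beta_m$, as in the law of total covariance. The dependence on $\mathbf x_m$ is controlled directly by the definition of $\gamma$. The dependence on the other observations need not be studied, since $\beta_m$ is bounded and $\mathbf e^T\mathbf H_o\mathbf e$ has small variance. The matrix statement thus takes fewer steps than the trace statement does in [1]. This comparison refers to the proof printed in [1] and to the steps cited in Section 1; we have not seen the full text of [2].

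As in Theorem 1.1, the parameter $t$ is real and non-negative, and $s$ is defined through the expected trace. Complex parameters and the comparison with the solution of the self-consistent equation are separate questions, treated for $\mathbf S$ in [6]–[8]. The constants $29$ and $37^2$ have not been optimized.
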